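# Function Norms and Their Relative Approximation in Shallow Max-Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Function norms of deep ReLU networks are NP-hard to approximate within any factor, and the sample means used in their place have only additive guarantees. We study how far relative error remains attainable. We consider networks with one hidden layer, max-pooling over arbitrary pools, a linear output, and rational weights of total bit size $N$. For the uniform distribution on any rational polytope, we give a randomized algorithm that approximates the weighted $L_2$ and Sobolev norms to relative error $\varepsilon$ in time $2^{N^{o(1)}}\operatorname{poly}(1/\varepsilon)$, with no restriction on the dimension. The algorithm applies to any signed sum of $m$ affine functions restricted to polyhedra, and lowers the exponent of the direct method from $O(m)$ to $2^{O(\sqrt{\log m})}$. We also show that, under the randomized Exponential Time Hypothesis, no function norm of these networks can be approximated within any factor in time $N^{o(\log N)}$. The bounds do not match, but under that hypothesis they show that relative approximation is neither polynomial nor NP-hard.

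## 1 Introduction

Rannen Triki, Berman and Blaschko (2016) propose to regularize a network by a norm of the function it computes. They prove that every such norm is NP-hard to compute for ReLU networks of depth at least four, and therefore replace the weighted $L_2$ norm by a sample mean. Their reduction separates zero from nonzero functions, so it also excludes approximation within any factor. This obstruction is now known to arise with two hidden layers (Stargalla et al., 2025; Froese et al., 2026; Gegenfurtner et al., 2026, Appendix G.4).

A sample mean can miss the norm entirely when the function is concentrated on a small set. This can happen, for instance, for the difference of two nearly equal models. We ask whether relative error is attainable for a natural architecture below the hardness threshold: one hidden layer followed by max-pooling, or equivalently one maxout layer (Goodfellow et al., 2013).

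Existing methods cover other cases. Without pooling or biases, the Gaussian $L_2$ norm has a closed form (Cho and Saul, 2009). Gründler et al. (2026) compute certified bounds on norms of general networks, where the worst-case hardness above applies. The volume of one polytope is #P-hard to compute (Dyer and Frieze, 1988) but can be approximated in polynomial time (Dyer, Frieze and Kannan, 1991). So can the volume of a union (Karp et al., 1989; Bringmann and Friedrich, 2010). The algorithms for unions rely on the answer being comparable to the largest summand. The output weights of a network have both signs, and its summands may cancel except on an exponentially small set.

In this work, we express max-pooling networks as signed sums over polyhedra (Section 2) and prove a conditional quasi-polynomial lower bound for all their function norms (Section 3). Our main result is a relative-error approximation scheme for such sums that tolerates arbitrary cancellation (Section 4). To the best of our knowledge, no scheme with running time $2^{N^{o(1)}}$ was known when the dimension and the pool sizes are unrestricted.

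## 2 Weighted norms of polyhedral sums

All input numbers are rational, and $N$ is the bit size of the input. Let $Q$ be the uniform distribution on a full-dimensional polytope $\Omega\subset\mathbb R^d$, whose inequalities are part of the input. We consider the norms

$$\|f\|_{2,Q}^2=\mathbb E_{x\sim Q}f(x)^2,\qquad \|f\|_{H_2,Q}^2=\|f\|_{2,Q}^2+\sum_j\|\partial_jf\|_{2,Q}^2 .$$

**Definition 1 (Shallow max-pooling network).** Such a network computes $f(x)=\sum_i c_i\max_{\ell\in L_i}\ell(x)$, where each pool $L_i$ is a list of affine functions. A ReLU layer followed by max-pooling is the case $0\in L_i$.

**Definition 2 (Polyhedral sum).** A *term* is a function $\ell\cdot\mathbf 1_P$, where $\ell$ is affine and $P$ is given by finitely many strict affine inequalities $h>0$. The functions $h$ are its *constraints*. A *polyhedral sum* is a sum of terms.

**Lemma 1.** *A shallow max-pooling network of size $N$, and each of its partial derivatives, agrees almost everywhere with a polyhedral sum of at most $N$ terms, computable in polynomial time.*

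*Proof.* Remove repetitions within each pool. For $\ell\in L_i$, take $c_i\ell$, or its derivative, on the set where $\ell$ exceeds all other members of $L_i$. ∎

There is a direct method for $m$ terms. Splitting $\Omega$ according to the first violated constraint of each term gives at most $(N+1)^m$ polytopes on which $f$ is affine. Integrating over each takes total time $N^{O(m)}\operatorname{poly}(1/\varepsilon)$.

## 3 Hardness of function norm approximation

The randomized Exponential Time Hypothesis (rETH; cf. Impagliazzo and Paturi, 2001) implies that no bounded-error algorithm decides 3-satisfiability on $p$ variables in time $2^{o(p)}$.

**Proposition 1.** *Assume rETH, and fix for each $d$ any norm on the continuous functions on $[-1,1]^d$. No bounded-error algorithm approximates this norm for shallow max-pooling networks, within any finite factor, in time $N^{o(\log N)}$.*

Like Rannen Triki et al., we reduce satisfiability to the question of whether a network is nonzero.

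**Lemma 2.** *From a 3-CNF formula on $p$ variables one can construct, in time $2^{O(\sqrt p)}$, a shallow max-pooling network that is nonzero on $[-1,1]^d$ if and only if the formula is satisfiable.*

The construction is in Appendix A. Proposition 1 follows, because a multiplicative approximation distinguishes zero from nonzero, and $N^{o(\log N)}=2^{o(p)}$.

## 4 Relative approximation

**Proposition 2.** *There is a randomized algorithm that, given $\Omega$, a polyhedral sum $f$ with at most $m\ge2$ terms, and $\varepsilon\in(0,1)$, returns $\|f\|_{2,Q}$ within a factor $1\pm\varepsilon$ with probability at least $2/3$, in time*

$$N^{2^{O(\sqrt{\log m})}}\operatorname{poly}(1/\varepsilon).$$

**Corollary 1.** *Each of the following has a randomized approximation scheme with relative error $\varepsilon$ and running time $2^{N^{o(1)}}\operatorname{poly}(1/\varepsilon)$:*

1. *$\|f\|_{2,Q}$ and $\|f\|_{H_2,Q}$ for a shallow max-pooling network;*
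2. *the $L_2(Q)$ distance between two weighted sums of decision trees with affine splits and constant leaves, of any depth;*
3. *the fraction of $\Omega$ left uncovered by interior-disjoint polytopes given by inequalities.*

*Under rETH, approximating any of these within a factor $2$ is not NP-hard.*

*Proof.* Use Lemma 1, one term per leaf, and $f=1-\sum_i\mathbf 1_{P_i}$, respectively. A polynomial-time reduction from satisfiability would give running time $2^{p^{o(1)}}$. ∎

The main step is a coarse approximation of $I=\int_{[0,1]^d}f^2$.

**Lemma 3.** *For some $D=N^{2^{O(\sqrt{\log m})}}$, one can compute in randomized time $D^{O(1)}$ a number that lies in $[I,DI]$ with probability at least $3/4$.*

The proof is in Appendix B. We move a point where $f$ is large through a polytope and watch for a change in the function. If few terms have a boundary near the change, a second difference cancels all the other terms. If many do, we arrange that they vanish at the starting point, and discard them. This is valid only inside certain slabs, which the algorithm does not know. However, the starting points lie in much thinner slabs. Whenever a slab obstructs a move, we can therefore greatly enlarge the set on which the function is large. The total mass is bounded, so this happens only a few times.

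Branching on frequent and rare constraints is familiar from Boolean algorithms such as that of Fredman and Khachiyan (1996). We describe the polytopes by the mistakes of a multiplicative-weights learner, an idea from Littlestone (1988) and Hardt and Rothblum (2010).

### 4.1 From coarse to relative error

We use the principle of Sinclair and Jerrum (1989) that coarse estimates for a self-reducible problem can be sharpened.

*Proof of Proposition 2.* Rescale so that $\Omega\subset[0,1]^d$, and add its constraints to every term. Since $\operatorname{vol}\Omega$ can be approximated in polynomial time, it suffices to approximate $I$. Standard bounds on vertices of rational polytopes give

$$|f|\le 2^{N^{O(1)}},\qquad I=0\ \text{ or }\ I\ge2^{-N^{O(1)}}. \tag{1}$$

Bisect the cube along the coordinates in turn, to depth $\Lambda=N^{O(1)}\log(2/\varepsilon)$. For a box $u$ in this tree, put $w(u)=\int_uf^2$. Call a leaf *regular* if no constraint hyperplane meets it. Its weight is then exactly computable. By (1), for suitable $\Lambda$ the other leaves have total weight at most $\varepsilon I/2$.

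Lemma 3 and median amplification give estimates $w\le\hat w\le Dw$, valid for all boxes simultaneously with probability $0.99$. We compute them only when needed. Replace each estimate by the minimum of the estimates on its path from the root, which preserves these bounds. If $\hat w(\mathrm{root})=0$, return $0$. Otherwise set

$$p(u)=\min\{1,\;M\hat w(u)/\hat w(\mathrm{root})\},\qquad M=400D\Lambda/\varepsilon^2 .$$

Keep the root, and keep each child $u$ of a kept box $v$ independently with probability $p(u)/p(v)$. The expected number kept at each level is at most $MD$.

Let $Y$ be the sum of $w(u)/p(u)$ over the kept regular leaves. Then $|\mathbb EY-I|\le\varepsilon I/2$. Grouping pairs of leaves by their last common ancestor gives

$$\operatorname{var}Y\le\sum_{u:\,0<p(u)<1}\frac{w(u)^2}{p(u)}\le\frac{\Lambda DI^2}{M}.$$

Chebyshev's inequality gives the required accuracy. We abort if the time exceeds 100 times the bound on its expectation.

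The boxes have bit size $N^{O(1)}\log(2/\varepsilon)$. Hence $D\le(N\ln(2/\varepsilon))^{\chi}$ for an integer $\chi=2^{O(\sqrt{\log m})}$. Since $\ln^\chi(2/\varepsilon)\le2\chi!/\varepsilon\le N^{O(\chi)}/\varepsilon$, the time bound follows. ∎

## 5 Discussion and Conclusions

For shallow max-pooling networks, the additive guarantee of a sample mean can be improved to a relative guarantee in subexponential time. Under rETH, this cannot be done in polynomial time.

We have not determined the exact complexity. Under rETH, it lies between $N^{\Omega(\log N)}$ and $N^{2^{O(\sqrt{\log N})}}$. In our argument, each second difference uses up a constant fraction of the available bits of precision, and this prevents a quasi-polynomial bound. We have treated only uniform distributions on polytopes, and the algorithm is not intended for practical training.

# Supplementary Material

*Section A constructs the hard networks. Section B proves the coarse approximation lemma.*

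## A Proof of Lemma 2

Split the variables into $k=\lceil\sqrt p\rceil$ blocks of size at most $k$. Introduce an input $x_\alpha$ for each assignment $\alpha$ to a block, and an input $y_{j,C}$ for each block $j$ and clause $C$. Let $a_j$ be the maximum of $x_\alpha$ over the assignments to block $j$. Let $b$ be the maximum of the following linear functions:

- the zero function;
- $\sum_jy_{j,C}$, for each clause $C$;
- $2x_\alpha-y_{j,C}$, whenever $\alpha$ assigns block $j$ and makes no literal of $C$ true.

By the inclusion–exclusion identity between minima and maxima,

$$f:=\sum_{J\subseteq[k]}(-1)^{|J|+1}\max\big(\{b\}\cup\{a_j:j\in J\}\big)=\max\{0,\ \min_ja_j-b\}.$$

This network has size $2^{O(\sqrt p)}$. It is positively homogeneous, so it vanishes on the cube only if it vanishes everywhere.

Suppose $f>0$ at some point. Choose $\alpha_j$ in each block with $x_{\alpha_j}>b$. If the combined assignment violated a clause $C$, then $y_{j,C}\ge2x_{\alpha_j}-b>b\ge0$ for all $j$. This contradicts $\sum_jy_{j,C}\le b$.

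Conversely, let $(\alpha_j)$ be a satisfying assignment. Set $x_{\alpha_j}=1$ and all other $x_\alpha=-k$. Set $y_{j,C}=-2k$ if $\alpha_j$ satisfies $C$, and $y_{j,C}=2$ otherwise. Then $b=0$ and $f=1$. ∎

## B Proof of the coarse approximation lemma

### B.1 Definitions

Add the constraints of $(0,1)^d$ to each term, eliminate constant constraints, and let $N\ge m$ denote the resulting size. Put

$$k=\lceil\sqrt{\log_2m}\rceil+1,\qquad\theta=2^{-k}/6,\qquad n=N^c,\qquad\eta=n^{-2^{Ck}},$$

where $C$ and then $c$ are sufficiently large absolute integers. Exponents in expressions $n^{O(1)}$ do not depend on $C$ or $c$, so such factors are at most $\eta^{-1/100}$.

We use three known tools for a full-dimensional rational polytope $K$.

1. **Frames.** One can compute affine coordinates in which $[-1,1]^d\subset K\subset[-n,n]^d$. Take a simplex spanned by vertices of $K$, and exchange vertices while this doubles its volume (Lenstra, 1983). This takes polynomial time and multiplies bit lengths by at most $d^{O(1)}$.
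2. **Sampling.** Volume estimation and almost uniform sampling take time polynomial in the input size and the inverse error (Dyer, Frieze and Kannan, 1991).
3. **Mixing.** Coordinate hit-and-run moves parallel to one axis at each step and preserves the uniform distribution. Suppose a convex body lies between concentric cubes with side ratio $\kappa$, and the starting density is at most $M$ times uniform. Then the walk is within total variation distance $0.1$ of uniform after $\operatorname{poly}(d,\kappa,\log M)$ steps (Narayanan et al., 2023).

For affine $g$, write $\|g\|_K=\max_K|g|$. In a frame, $\|\nabla g\|_1\le\|g\|_K$.

**Lemma 4.** *Let $g$ be affine and $\alpha\le1/2$. For some axis of the frame, each line parallel to it meets $\{y\in K:|g(y)|<\alpha\|g\|_K\}$ in an interval of length at most $8n^2\alpha$.*

*Proof.* If all partial derivatives are smaller than $\|g\|_K/(4n^2)$ in absolute value, the set is empty. Otherwise take the axis with the largest one. ∎

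**Definition 3 (State).** A *state* consists of:

- a polytope $K\subset[0,1]^d$;
- a list $\mathcal T$ of terms;
- lists $\mathcal A$ and $\mathcal B$ of affine functions;
- a list $\Phi$ of at most $3^k$ affine maps, each with determinant at least $2^{-k}$;
- positive numbers $s,\rho,\Gamma$.

All lists, including the list of constraints of $\mathcal T$, have length at most $n$. Constraints are scaled so that $\|\nabla h\|_1=1$ in the original coordinates. For $S\subset\mathcal T$, let $G_S$ be the sum of its terms.

**Definition 4 (Certificate).** A point $x\in K$ is *certified at level $\lambda>0$* by $S\subset\mathcal T$, $A\subset\mathcal A$ and $B\subset\mathcal B$ if:

- **(C1)** $|S|\le s$ and $|G_S(x)|\ge\lambda$.
- **(C2)** $|a(x)|\le\rho$ for $a\in A$, and $|b(x)|\ge\Gamma$ for $b\in B$.
- **(C3)** Every $y\in K$ with $|a(y)|\le1$ for all $a\in A$ and $|b(y)|\ge1$ for all $b\in B$ satisfies $|G_S(y)|\le\max_{\phi\in\Phi}|f(\phi y)|$.

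Let $X(\lambda)$ be the set of certified points. The algorithm handles only states. Certificates vary with the point and are used only in the analysis. If $\rho\le1\le\Gamma$, then $X(\lambda)\subset\bigcup_\phi\phi^{-1}\{|f|\ge\lambda\}$, so

$$\lambda^2\operatorname{vol}X(\lambda)\le6^kI. \tag{2}$$

### B.2 Stable polytopes

For a constraint $h$, let $t_h$ be the power of two in $(n^{-8}\|h\|_K/2,\ n^{-8}\|h\|_K]$. Call $h$ *deep* if $\min_Kh\le-2t_h$. Its *cap* is $K\cap\{h\le-t_h\}$. Let $Z_h$ be the set of terms whose polyhedra miss this cap. The polytope $K$ is *$S$-stable* if $|Z_h\cap S|\le\theta|S|$ for all deep $h$.

Stability has the following consequence.

> **(∗)** Let $h$ be a positive multiple of a constraint, with $\min_Kh\le-n^{-7}\|h\|_K$. At most $\theta|S|$ terms of $S$ have a constraint with a positive multiple $h'$ satisfying $\|h'-h\|_K\le n^{-9}\|h\|_K$.

Indeed, the first constraint is deep, and every such $h'$ is negative on its cap.

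**Lemma 5.** *From a state one can enumerate a family $\mathcal K$ of at most $\eta^{-1/10}$ subpolytopes of $K$ with the following property. Let $\emptyset\ne S\subset\mathcal T$, and let $x\in K$ satisfy $|h(x)|\ge2^{-n}$ for all constraints $h$. Then some member of $\mathcal K$ contains $x$ and either is $S$-stable or misses the polyhedra of more than $\theta|S|/4$ terms of $S$.*

*Proof.* Give each term weight $1$. Call a deep constraint $h$ *heavy* if $Z_h$ carries at least a fraction $\theta/4$ of the total weight. Repeat the following, with all notions referring to the current polytope.

- If there is a heavy constraint, take the first one, $h$. If $x$ is outside its cap, intersect the polytope with $\{h\ge-t_h\}$. Call this a *cut*. Otherwise replace the polytope by the cap and set the weights on $Z_h$ to zero. Call this a *deletion*.
- If there is no heavy constraint and the polytope is not $S$-stable, choose a deep $h$ with $|Z_h\cap S|>\theta|S|$ and double the weights on $Z_h$.

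Stop when neither case applies, or when more than $\theta|S|/4$ members of $S$ have weight zero. In both cases the polytope is as required.

At a cut by $h$ we have $n^{-8}2^{-n-1}\le t_h\le1$. Before $h$ can be deep again, $t_h$ must halve. Thus there are at most $2n^2$ cuts.

Consider any time before stopping, after $e_1$ deletions and $e_2$ doublings. The total weight is at most $|\mathcal T|\exp(\theta(e_2-e_1)/4)$. Each doubling affected at least $3\theta|S|/4$ members of $S$ that still have positive weight. One member therefore has weight at least $2^{3\theta e_2/4}\ge\exp(\theta e_2/2)$. It follows that

$$e_1+e_2\le4\theta^{-1}\ln|\mathcal T|.$$

A run is determined by its length and by the times, kinds and constraints of its deletions and doublings. We can simulate all these possibilities without knowing $x$ or $S$. The states we use satisfy $|\mathcal T|\le3^km$, which we include from now on in the definition of a state. The number of runs is then $n^{O(k^22^k)}\le\eta^{-1/10}$. ∎

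Members of $\mathcal K$ with empty interior cover a null set and are ignored.

### B.3 Second differences

From now on assume

$$\eta\le\rho\le\eta^{1/2},\qquad\Gamma\ge\eta^{-8}, \tag{3}$$

and put $R=\lfloor\sqrt\Gamma\rfloor$ and $(\omega_0,\omega_1,\omega_2)=(\tfrac14,-\tfrac12,\tfrac14)$.

Let $\psi_0,\psi_1,\psi_2$ be affine maps with determinants at least $1/2$ and $\sum_l\omega_l\psi_l=0$, each mapping a polytope $K'\subset K$ into $K$. Suppose that each constraint $h$ satisfies one of two conditions:

- it has the same sign at $\psi_0y,\psi_1y,\psi_2y$ for all $y$; or
- it comes with an affine function $u_h$ such that these signs agree whenever $|u_h(y)|\ge4/R$.

In the second case, call $h$ *near* $y$ if $|u_h(y)|\le\eta$.

The *difference state* has polytope $K'$ and parameters $(2^{-k}s,\ 2\rho,\ \Gamma^{1/4})$. Its terms are $\omega_lT\circ\psi_l$ for $T\in\mathcal T$, and its other lists are

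$$\mathcal A'=\{2a\},\qquad\mathcal B'=\{b\circ\psi_l\}\cup\{Ru_h/4\},\qquad\Phi'=\{\phi\circ\psi_l\}.$$

**Lemma 6.** *Let $(S,A,B)$ satisfy (C3) and $|S|\le s$. Suppose $|a\circ\psi_l|\le|a|+1/2$ on $K'$ for all $a\in A$ and all $l$. A point $y\in K'$ is certified at level $\lambda/\Gamma^2$ in the difference state if:*

1. *$|\sum_l\omega_lG_S(\psi_ly)|\ge\lambda/\Gamma^2$;*
2. *$|a(y)|\le\rho$ for $a\in A$, and $|b(\psi_ly)|\ge\Gamma^{1/4}$ for $b\in B$ and all $l$;*
3. *at most $2\theta|S|$ terms of $S$ have a constraint near $y$.*

*Proof.* Let $S'$ consist of the three copies of each term counted in condition 3. Then $|S'|\le6\theta s=2^{-k}s$. Let $A'=2A$. Let $B'$ contain the functions $b\circ\psi_l$ for $b\in B$, and $Ru_h/4$ for the constraints of the remaining terms of $S$. Condition (C2) holds because $R\eta/4\ge\Gamma^{1/4}$.

Let $y'$ satisfy the inequalities in (C3) for $A'$ and $B'$. Each remaining term agrees with a single affine function at the three equally spaced points $\psi_ly'$, so it cancels. Hence

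$$G_{S'}(y')=\sum_l\omega_lG_S(\psi_ly').$$

The old (C3) applies at all three points, and $\sum_l|\omega_l|=1$. This proves the new (C3). Taking $y'=y$ gives (C1). ∎

### B.4 One step

**Lemma 7.** *From a state satisfying (3), one can randomly generate at most $\Gamma^2$ new states with the following property. Fix $\lambda$ with $V:=\operatorname{vol}X(\lambda)\ge2^{-n/2}$. With probability at least $1/2$, either*

> **(Stop)** *some member of $\mathcal K$ has volume at least $\eta V$, and $\max_{\phi\in\Phi}|f\circ\phi|\ge\eta\lambda$ on at least a tenth of it,*

*or some new state satisfies a row of this table.*

| Step | New $s$ | New $\rho$ | New $\Gamma$ | Level | Certified volume at least |
|---|---|---|---|---|---|
| Discard | $(1-\theta/4)s$ | $\rho$ | $\Gamma$ | $\lambda$ | $V/\Gamma^2$ |
| Difference | $2^{-k}s$ | $2\rho$ | $\Gamma^{1/4}$ | $\lambda/\Gamma^2$ | $V/\Gamma^2$ |
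| Expand | $s$ | $n^8\rho$ | $\Gamma/n^3$ | $\lambda/6$ | $\eta^{-1/3}V$ |

*Proof.* Fix a certificate $(S,A,B)$ for each $x\in X(\lambda)$. Remove the points with $|h(x)|<2^{-n}$ for some constraint. They have volume at most $2dn2^{-n}\le V/2$.

Lemma 5 assigns a member of $\mathcal K$ to each remaining point. A set of volume at least $\eta^{1/10}V/4$ shares both the member and the alternative in that lemma. Rename this member $K$, and work in its frame. If it misses more than $\theta|S|/4$ terms of each certificate, removing these terms gives a Discard step. So assume that $K$ is $S$-stable for every point under consideration.

**A random center.** Draw $z$ uniformly from $n^{-4}\mathbb Z^d\cap[-\frac12,\frac12]^d$. Call $z$ *good for $x$* if $|g(z)|\ge n^{-7}\|g\|_K$ for the following functions $g$: all constraints, all members of $\mathcal A$, and all differences $h/h(x)-h'/h'(x)$ of normalized constraints.

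By Lemma 4, each of these at most $2n^2$ conditions fails with probability at most $n^{-4}$. With probability at least $1/2$, therefore, $z$ is good for at least half of our set by volume. Keep those points, and put

$$\pi_\tau(y)=(1-\tau)y+\tau z.$$

Call $x$ *free* if $\|a\|_K\le1$ for all $a\in A$. In that case replace $A$ by $\emptyset$, which preserves (C3), and put $\tau_*=1/n$. Otherwise let $a_*\in A$ maximize $\|a\|_K$, and put $\tau_*=n^{-8}/\|a_*\|_K$. For $0\le\tau\le\tau_*$ and $a\in A$,

$$\det\pi_\tau\ge1/2,\qquad|a\circ\pi_\tau|\le|a|+n^{-8}. \tag{4}$$

**Admissible times.** Consider the $R^2$ times $t=(\tau_*/8)(1+l/R^2)$, for integers $0\le l<R^2$. Call $t$ *admissible* for $x$ if:

- **(a)** $|b(\pi_\tau x)|\ge\Gamma/(n^3R)$ for $b\in B$ and all $\tau=2^{-j}t(1+i/R)$ with $1\le j\le n$ and $0\le i\le3R$;
- **(b)** $|b(\pi_\tau x)|\ge\Gamma/n^3$ for $b\in B$ and $\tau\in\{t,2t\}$;
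- **(c)** if $x$ is free, $|h(\pi_\tau x)|\ge n^{-4}|h(z)|$ for all constraints $h$ and $\tau\in\{t,2t\}$.

Write $b(\pi_\tau x)=b(x)(1-\gamma\tau)$. For fixed $\mu>0$ and $\beta\le1/2$, the inequality $|1-\gamma\mu t|<\beta$ holds on a subinterval of $[\tau_*/8,\tau_*/4]$ of length at most $\beta\tau_*$. It therefore excludes at most $8\beta R^2+1$ times. Each inequality in (c) fails on an interval of $\tau\in[0,1]$ of length at most $4n^{-4}$, since its left side equals $|h(z)|$ at $\tau=1$. Summing over all conditions excludes $O(R^2/n)$ times. At least $R^2/2$ times are thus admissible.

Put $g(\tau)=G_S(\pi_\tau x)$ and $\hat g(\tau)=2g(\tau)-g(2\tau)$. We divide the points into three cases, and keep a case containing at least a third of their volume.

**Case 1: $|\hat g(t)|<\lambda/2$ for some admissible $t$.**

No constraint changes sign for $\tau<2^{-n}$, so $\hat g(2^{-n}t)=g(0)$. By telescoping, some $t'=2^{-j}t$ with $1\le j\le n$ satisfies

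$$|2g(t')-3g(2t')+g(4t')|=|\hat g(t')-\hat g(2t')|\ge\lambda/(2n).$$

The expression on the left is a combination of second differences with step $\delta=t'/R$ on $[t',4t']$. Its coefficients are nonnegative and sum to $3R^2$. Hence, for some $\tau=t'+i\delta$, the maps $\psi_l=\pi_{\tau+l\delta}$ satisfy

$$\Big|\sum_l\omega_lG_S(\psi_lx)\Big|\ge\frac{\lambda}{24nR^2}\ge\frac\lambda{\Gamma^2}.$$

Put $\sigma=\tau/(1-\tau)$ and

$$u_h(y)=1+\frac{h(y)}{\sigma h(z)}.$$

For $\tau'\in[\tau,\tau+2\delta]$, the number $\sigma'=\tau'/(1-\tau')$ lies in $[\sigma,(1+3/R)\sigma]$. Moreover,

$$h(\pi_{\tau'}y)=(1-\tau')\,\sigma h(z)\,\big(u_h(y)+\sigma'/\sigma-1\big).$$

Thus $u_h$ has the property required in Section B.3.

First consider constraints near $x$ with $h(z)<0$. They have $h(x)>0$, and $\bar h=h/h(x)$ satisfies $\bar h(z)=-1/(\sigma(1-u_h(x)))$. For any two of them, goodness of $z$ gives

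$$\|\bar h-\bar h'\|_K\le n^7|\bar h(z)-\bar h'(z)|\le3n^7\eta\|\bar h\|_K .$$

Also $\bar h(z)\le-n^{-7}\|\bar h\|_K$. By (∗), at most $\theta|S|$ terms of $S$ have such a constraint.

Now consider constraints near $x$ with $h(z)>0$. If at most $\theta|S|$ terms of $S$ have one, Lemma 6 applies at $x$ with $K'=K$, by (4) and (a). This is a Difference step.

Otherwise remove those terms from $S$, and add the corresponding functions $u_h$ to $A$. In the new state, $\mathcal A$ is extended by all the $u_h$. We have $|u_h(x)|\le\eta\le\rho$. Since $h(z)>0$, the inequality $|u_h(y)|\le1$ implies $h(y)\le0$. The removed terms therefore vanish at $x$ and wherever the new (C3) is required. This is a Discard step.

There are at most $n^{O(1)}R^3$ choices of $(\tau,\delta)$ and the kind of step. One resulting state certifies volume at least $\eta^{1/10}V/(n^{O(1)}R^3)\ge V/\Gamma^2$.

Outside Case 1, every admissible $t$ gives some $\tau\in\{t,2t\}$ with $|g(\tau)|\ge\lambda/6$. Call these values of $\tau$ *successful*. Each point has at least $R^2/2$ of them. They are multiples of $\tau_*/(8R^2)$ in $[\tau_*/8,\tau_*/2]$.

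**Case 2: Case 1 fails and $x$ is not free.**

Losing a factor $n$ in volume, assume that $a_*$ is common to all points. Define

$$K'=K\cap\{|a_*|\le n^{-7}/2\},\qquad a'=2\Big(a-\frac{a(z)}{a_*(z)}a_*\Big)\quad(a\in\mathcal A).$$

The new state uses $K'$ and the functions $a'$. For $a\in A$, goodness of $z$ and the choice of $a_*$ give $|a(z)/a_*(z)|\le n^7$. Thus $y\in K'$ and $|a'(y)|\le1$ imply $|a(y)|\le1$, and (C3) is preserved.

Let $\tau$ be successful. By (4), $\pi_\tau x\in K'$. Since $a'(z)=0$,

$$|a'(\pi_\tau x)|\le|a'(x)|\le n^8\rho.$$

Together with (b), this certifies $\pi_\tau x$ at level $\lambda/6$.

It remains to bound the overlap of these images. The value $a_*(\pi_\tau x)$ is within $\rho$ of $\tau a_*(z)$. For distinct times, the latter values differ by at least $n^{-15}/(8R^2)$. Since $\rho R^2\ge1$, a given point arises from at most $\rho n^{16}R^2$ times.

Summing over successful times and using $\det\pi_\tau\ge1/2$, we find that the union of the images is larger than our set by a factor at least $1/(4\rho n^{16})$. Its volume is therefore at least

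$$\eta^{1/10}V/(\rho n^{O(1)})\ge\eta^{-1/3}V.$$

This is an Expand step.

**Case 3: Case 1 fails and $x$ is free.**

Choose $\tau$ that is successful on a subset $X_1$ of volume at least $\eta^{1/10}V/n$. This is possible because there are at most $2R^2$ candidate times. For $x\in X_1$ put $y_0=\pi_\tau x$.

By (c), $|h(y_0)|\ge n^{-11}\|h\|_K$ for all constraints. With $r=n^{-12}$, the function $G_S$ therefore equals one affine function $\ell_0$ on $y_0+[-r,r]^d$, and $\|\ell_0\|_K\ge\lambda/6$.

Let $K_0=(1-n^{-2})K$. We have $\operatorname{vol}K_0\ge\operatorname{vol}K/2$ and $K_0+[-n^{-2},n^{-2}]^d\subset K$. Since $2z\in K$, we also have $y_0\in(1-\tau/2)K$, so $y_0+[-r,r]^d\subset K_0$.

Start coordinate hit-and-run in $K_0$ uniformly on $y_0+[-r/2,r/2]^d$. Run it for $L=n^{O(1)}$ steps, enough to come within $0.1$ of uniform. Shift the whole trajectory by one independent uniform $\xi\in[-r/2,r/2]^d$, and call the result $Y_0,\dots,Y_L$. Let $\ell_i$ be the affine piece of $G_S$ at $Y_i$, and put $\Delta_i=\ell_{i+1}-\ell_i$.

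There are $\alpha\ge\alpha'\ge n^{-O(1)}$ such that, with probability at least $0.9$:

- **(G1)** $|v(Y_i)|\ge\alpha\|v\|_K$ for all $i$, where $v$ ranges over $\ell_0$, the members of $B$, the constraints, and all differences $h/\partial_jh-h'/\partial_jh'$ that are defined;
- **(G2)** $|\Delta_i(Y_{i+1})|\ge\alpha'\|\Delta_i\|_K$ for all $i<L$.

For (G1), condition on the unshifted trajectory and apply Lemma 4 to $\xi$, with $\alpha\le r$. For (G2), divide the range of $\xi$ into equal subcubes of side between $\alpha/4$ and $\alpha/2$. On a subcube containing a shift that satisfies (G1), no constraint changes sign at any $Y_i$. The functions $\Delta_i$ are then fixed, and Lemma 4 applies within that subcube.

Suppose first that, for some $x$, with probability at least $0.4$ both conditions hold and $|G_S(Y_L)|\ge\alpha\lambda/12$. Since $A=\emptyset$ and $|b(Y_L)|\ge\alpha\Gamma\ge1$, condition (C3) applies at $Y_L$. By mixing, the set where $\max_\phi|f\circ\phi|\ge\alpha\lambda/12$ occupies volume at least $0.3\operatorname{vol}K_0$ in $K$. As $K\supset X_1$, this gives Stop.

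Otherwise, for each $x\in X_1$, with probability at least $1/2$ both conditions hold and $|G_S(Y_L)|<\alpha\lambda/12$. Fix such a trajectory. Since $|\ell_0(Y_L)|\ge\alpha\lambda/6$, some $i$ has $\|\Delta_i\|_K\ge\alpha\lambda/(12L)$. The segment $[Y_i,Y_{i+1}]$ is parallel to an axis $e_j$. Put

$$\delta=1/R,\qquad\psi_l(y)=y+l\delta e_j,\qquad K'=K\cap(K-2\delta e_j),\qquad u_h=h/\partial_jh,$$

where $u_h$ is defined when $\partial_jh\ne0$. These data define a difference state depending only on $K$ and $j$. We check the three conditions of Lemma 6.

*Condition 1.* Place a grid of spacing $\delta$, with any offset, on the segment. By (G1), the segment has length at least $\alpha$, and $G_S-\ell_i$ vanishes at the two grid points nearest $Y_i$. By (G1) and (G2), its absolute value at the grid point nearest $Y_{i+1}$ is at least $\alpha'\|\Delta_i\|_K/2$. The grid has at most $2nR$ intervals. Some three consecutive points $y,y+\delta e_j,y+2\delta e_j$ therefore have second difference of absolute value at least $\lambda/(n^{O(1)}R^2)\ge4\lambda/\Gamma^2$.

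*Condition 2.* For at least half of the offsets, every grid point is at distance at least $\delta/(4n)$ from the zero, if any, of each $b\in B$ on this line. At these grid points,

$$|b|\ge|b(Y_i)|\,\delta/(9n^2)\ge\alpha\Gamma/(9n^2R)\ge\Gamma^{1/4}.$$

*Condition 3.* If $h$ is near $y$, it has a zero within distance $\eta$ of $y$. The polytope $K$ contains the cube of half-side $n^{-2}/4$ about that zero. Since $\|h\|_K\le2n\|\nabla h\|_1$, we get $\min_Kh\le-n^{-7}\|h\|_K$.

If $h'$ is also near $y$, then $u_h-u_{h'}$ is constant on the line, with absolute value at most $2\eta$. By (G1) and $\|u_h\|_K\ge1$,

$$\|u_h-u_{h'}\|_K\le2\eta/\alpha\le n^{-9}\|u_h\|_K.$$

Apply (∗) separately to the constraints with $\partial_jh>0$ and those with $\partial_jh<0$. At most $2\theta|S|$ terms of $S$ have a constraint near $y$.

Thus the line contains length at least $\delta/2$ of the certified set $X'_j$ of this difference state. Let $U_j$ be the set of points of $K$ whose line in direction $e_j$ has this property. Chords have length at most $2n$, so

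$$\operatorname{vol}X'_j\ge\operatorname{vol}U_j/(4nR).$$

Now draw $x$ uniformly from $X_1$. The density of $y_0$ is at most $2/\operatorname{vol}X_1$. Neither convolution nor a step preserving the uniform distribution increases this bound, so it holds for every $Y_i$. With probability at least $1/2$, some $Y_i$ with $i<L$ lies in some $U_j$. Hence some $j$ has $\operatorname{vol}U_j\ge\operatorname{vol}X_1/(4dL)$, and then $\operatorname{vol}X'_j\ge V/\Gamma^2$. This is a Difference step.

**Generating the states.** For each member of $\mathcal K$, draw $z$ and list every state described above, over all choices of $a_*,t,i,j$ for which it is defined. This requires no knowledge of $\lambda$ or of the certificates. The number of states is at most $\eta^{-1/10}n^{O(1)}R^3\le\Gamma^2$. ∎

### B.5 Proof of Lemma 3

Start from $K=[0,1]^d$, the terms of $f$, empty lists $\mathcal A$ and $\mathcal B$, and $\Phi=\{\mathrm{id}\}$. Take

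$$s=m,\qquad\rho=\eta,\qquad\Gamma=\Gamma_0:=\eta^{-4^{k+2}}.$$

Put

$$q=k+\lceil4\theta^{-1}\ln m\rceil,\qquad r_0=24q\,4^{k+2}+1.$$

Both numbers are $2^{O(k)}$ and do not depend on $C$. Choose $C$ large enough that also $2^{Ck}\ge16(r_0+k+1)$.

**A short path reaches Stop.** Suppose $I>0$. By (1) and a dyadic decomposition of $|f|$, there is $\lambda$ such that $X(\lambda)\supset\{|f|\ge\lambda\}$ has

$$V\ge2^{-N^{O(1)}},\qquad\Psi:=\lambda^2V/I\ge1/n.$$

Follow the steps supplied by Lemma 7, as long as its random choices succeed. A nonempty certified set requires $s\ge1$. Since $m2^{-k^2}<1$, there are fewer than $k$ Difference steps. There are at most $q$ Discard and Difference steps together.

We check the hypotheses through the first $r_0+1$ Expand steps. We have

$$\rho\le\eta\,2^kn^{8(r_0+1)}\le\eta^{1/2},\qquad\Gamma\ge\Gamma_0^{4^{-k}}n^{-3(r_0+1)}\ge\eta^{-15}.$$

The certified volume stays above $2^{-N^{O(1)}}\Gamma_0^{-2q}$, which exceeds $2^{-n/2}$ for large $c$. There are at most $3^km$ terms, and each list has length at most $(q+1)3^kN\le n$. Every map in $\Phi$ is a composition of at most $k$ maps with determinant at least $1/2$.

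A Discard or Difference step divides $\Psi$ by at most $\Gamma_0^6$. An Expand step multiplies it by at least $\eta^{-1/3}/36\ge\eta^{-1/4}$. By (2), $\Psi\le6^k\le n$. After $e\le r_0+1$ Expand steps, therefore,

$$\eta^{-e/4}\le n^2\Gamma_0^{6q},$$

which forces $e\le r_0$. So Stop occurs within $H=q+r_0+1$ applications of Lemma 7, with probability at least $2^{-H}$. At that time, $\lambda^2V\ge I/(n\Gamma_0^{6q})$.

**The algorithm.** Generate the tree of states to depth $H$, omitting paths that exceed the step counts above. Repeat this independently $50\cdot2^H$ times. For every state and every member $K$ of its family $\mathcal K$, estimate the volume within a factor $2$, sample a point $y\in K$, and record

$$\widehat{\operatorname{vol}}(K)\,\max_{\phi\in\Phi}f(\phi y)^2 .$$

The number of records is at most some fixed $J=\Gamma_0^{O(H)}=n^{2^{O(k)}}$. We make the total variation errors and failure probabilities of the subroutines sum to at most $0.01$. We keep enough bits that, except with probability $0.01$, rounding changes no record by more than a factor $2$.

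For uniform $y$, a change of variables gives

$$\mathbb E\Big[\operatorname{vol}(K)\max_\phi f(\phi y)^2\Big]\le6^kI.$$

By Markov's inequality, all records are $O(J6^kI)$, except with probability $0.1$. This also covers $I=0$.

If $I>0$, each repetition has probability at least $2^{-H}/10$ of reaching Stop and sampling in the set it describes. Except with probability $0.1$, some record is therefore at least $\eta^3I/(4n\Gamma_0^{6q})$. Return the largest record multiplied by $4n\Gamma_0^{6q}\eta^{-3}$. With probability at least $3/4$, it lies in $[I,DI]$ for $D=n^{2^{O(k)}}$.

Finally, the cuts in Lemma 5 use existing normals and offsets that are powers of two. All other numbers in one step come from a bounded number of rounds of linear programming and rational linear algebra, and from the integer $R$. Each step thus multiplies bit lengths by at most $n^{O(1)}$. At depth $H$ they are $n^{2^{O(k)}}$. The total running time is therefore $n^{2^{O(k)}}=N^{2^{O(\sqrt{\log m})}}$. ∎
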